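# The Ratio 1 − 1/e Is Unattainable for Fair Submodular Maximization with Two Knapsacks or Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xu, Yang and Zhang gave two algorithms for monotone submodular maximization under a knapsack constraint and group fairness bounds. One is strictly fair and handles a constant number of groups. The other is fair in expectation and has ratio $1-1/e-\epsilon$ against the best strictly fair set. We study one strengthening of each: adding a second knapsack, and competing with the best lottery that is fair in expectation.

Neither problem admits a $(1-1/e)$-approximation with polynomially many value queries. For every large constant $c$, an algorithm making $n^c$ queries on $n$ elements cannot guarantee $1-1/e-1/(c^2\ln^{19}c)$. Hence ratio $1-1/e-\epsilon$ requires $n^{\tilde\Omega(1/\sqrt\epsilon)}$ queries for small fixed $\epsilon$. Both bounds are unconditional and hold for integer weights and budgets of at most $n$, where additive objectives can be optimized exactly in polynomial time. The two-knapsack bound needs only one group. The lottery bound uses fractional fairness bounds and a growing number of groups.

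## 1 Introduction

The ratio $1-1/e$ is the usual target in monotone submodular maximization. It is attained under a knapsack constraint [14] and under a matroid constraint [1], and polynomially many value queries cannot improve it by a constant [13]. It is also attained when a cardinality constraint is combined with lower and upper bounds on disjoint groups [2].

Li, Xu, Yang and Zhang [8] combine such group bounds with a knapsack constraint. For a constant number of groups, they obtain ratio $\frac12(1-1/e)-\epsilon$ with every constraint satisfied. For any number of groups, they obtain $1-1/e-\epsilon$ with the group bounds satisfied in expectation. The latter guarantee is measured against the best strictly fair set.

Two extensions are suggested by related problems. Without fairness, a constant number of knapsacks can be handled almost as well as one [7]. Under a cardinality constraint, an algorithm that is fair in expectation can compete with the best lottery that is fair in expectation [15]. We show that, with either extension, the ratio $1-1/e$ is no longer attainable.

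### 1.1 Problem Definition and Challenges

An instance of *fair knapsack-constrained submodular maximization* (FKSM) has a set $E$ of $n$ elements, partitioned into groups $G_1,\dots,G_k$. It also has weights $w$, a budget $B$, and an interval $(l_i,u_i]$ for each group. A monotone submodular function $f:2^E\to\mathbb R_{\ge0}$ is given by a value oracle. The task is to maximize $f(S)$ subject to $w(S)\le B$ and $l_i<|S\cap G_i|\le u_i$ for all $i$. We study two variants.

- **Two-knapsack FKSM.** The set must also satisfy a second constraint $w'(S)\le B'$.
- **Lottery FKSM.** A *fair lottery* is a distribution over sets such that $w(S)\le B$ always and $l_i<\mathbb E|S\cap G_i|\le u_i$ for all $i$. As in [15], the bounds may be fractional. The algorithm's output distribution must be a fair lottery, and $\mathrm{OPT}$ is the supremum of $\mathbb E f(S)$ over all fair lotteries.

A randomized algorithm has ratio $\rho$ if, on every feasible instance, its output is feasible and $\mathbb E f(S)\ge\rho\cdot\mathrm{OPT}$. We count value queries only and allow unlimited computation.

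With large weights, both variants encode subset sum, so even feasibility is NP-hard. We therefore consider *small weights*, meaning that all weights and budgets are positive integers of at most $n$. Additive objectives are then easy. Dynamic programming solves the first variant. The second is a flow linear program on the graph of the knapsack dynamic program.

Going below $1-1/e$ in this regime meets two obstacles. First, continuous greedy [1] still finds a fractional solution of ratio essentially $1-1/e$. Any further loss must come from integrality, although the budgets have only $O(\log n)$ bits and an algorithm can guess the weights of parts of the optimum. Second, the classical hard functions have no slack. Their marginal values are just large enough for the hidden optimum to exist, so we must lower the value of feasible sets while almost preserving the total marginal value of that optimum.

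### 1.2 Our Techniques and Results

Our first technique is *balance penalizing*. Each element carries a sign vector, and distinct vectors are nearly orthogonal. A set spends the budget exactly only if its vectors sum to zero. We add to the classical hard function a small quadratic term that is negative on all such sets. The hidden optimum also sums to zero, so the effect on its total marginal value largely cancels.

**Theorem 1.** *For every sufficiently large integer $c$, there are infinitely many $n$ for which no algorithm making at most $n^c$ value queries has ratio*
$$1-\frac1e-\frac1{c^2\ln^{19}c}$$
*on all $n$-element instances of two-knapsack FKSM with one group and small weights.*

Our second technique is *block planting*. A fair lottery must spread over all groups, so one hidden set is not enough. We hide many disjoint sets of high value in a single submodular function, and together they cover the groups evenly.

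**Theorem 2.** *For every sufficiently large integer $c$, there are infinitely many $n$ for which no algorithm making at most $n^c$ value queries has ratio $1-1/e-1/(c^2\ln^{19}c)$ on all $n$-element instances of lottery FKSM with small weights. The hard instances have fractional lower bounds and a number of groups that grows with $n$.*

For either problem, ratio $1-1/e-\epsilon$ therefore needs query exponent $\Omega(\epsilon^{-1/2}/\log^{10}(1/\epsilon))$ as $\epsilon\to0$. In particular, $g(\epsilon)\cdot n^{O(1)}$ queries do not suffice for any function $g$.

Our gap shrinks as $c$ grows. The theorems do not exclude ratio $1-1/e-\epsilon$ with $n^{g(\epsilon)}$ queries, and they do not contradict the guarantees of [8].

### 1.3 Other Related Works

To our knowledge, the best previous query lower bound for either problem with small weights is the one inherited from cardinality constraints [13]. It excludes only ratios above $1-1/e$.

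The closest work on the first variant is by Mizrachi, Schwartz, Spoerhase and Uniyal [11]. For constantly many packing and covering constraints, they obtain $1-1/e-\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$, violating the covering constraints by a factor of $1-\epsilon$. Their conditional lower bound on the dependence on $\epsilon$ concerns this violation. Ours concerns the objective value, on instances where feasibility is easy. Inamdar [5] obtains $1-1/e-\epsilon$ for sets of prescribed size under one knapsack, in time fixed-parameter tractable in that size. For several knapsacks, his algorithm violates the budgets slightly.

The closest work on the second variant is by Tang, Yuan and Mensah-Boateng [15]. Under a cardinality constraint, they achieve $1-1/e$ of the best fair lottery, up to an additive error.

Chekuri, Rohwedder, Singer, Vondrák and Zenklusen [3] prove conditional, nearly logarithmic hardness for common bases of two matroids. That problem is equivalent to strictly fair maximization over a matroid, and it is not covered by a constant number of budgets. For independent sets of one matroid with constantly many knapsacks, $1-1/e-\epsilon$ is achievable [4].

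Our starting point is the hard function of [13], with the smoothing ideas of [10, 16]. We use it in the form of Li, Liu and Vondrák [9]: a product of factors that are first exponential and then linear. The sign vectors come from cosets of a random small-bias code [12], and encoding vectors in the digits of weights goes back to Karp [6]. The new parts are the quadratic perturbation and the proof that it is compatible with the hidden sets.

### 1.4 Roadmap

Section 2 fixes the parameters. Section 3 constructs the weights and a reference function. Section 4 plants the hidden sets and proves both theorems. Section 5 concludes, and Appendix A contains the derivative estimates.

## 2 Preliminaries

Throughout, $c$ is a sufficiently large integer, and $h$ is an integer that is sufficiently large in terms of $c$. Constants in $O(\cdot)$ depend on neither. Set
$$X=\lceil3\ln c\rceil,\qquad \eta=X^{-3},\qquad \theta=c^{-2}X^{-15},\qquad \delta=c^{-2}X^{-19},$$
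$$r=4c,\qquad m=4c^3X^{19},\qquad t=\frac1{4cX^4},\qquad C=16c^3X^{10}.$$
The hidden sets will have $m$ elements. The gap will be of order $\eta\theta$, and all errors will be of order $\delta$. We have
$$\theta=\frac1{mt},\quad \delta=\frac rm=\frac{\eta\theta}X,\quad \frac{3C\theta^2}r\le\delta,\quad 2e^{-X}\le\delta,\quad \frac1{m-1}\le\frac t2.\tag{1}$$

The size of the instance is given by
$$D=32h/t^2,\qquad k=m2^h,\qquad N=(m+1)^{D+1},\qquad n=kN.$$
Since $k\le N$, we have $n\le N^2$ and $\log_2n=O(hX/t^2)$. Also $C=cX^2/t^2$. Hence
$$N^r\ge n^{2c}\qquad\text{and}\qquad2^{hC}\ge n^{2c}.\tag{2}$$

For a vector $v$, we write $|v|$ for the sum of its coordinates and $\|v\|$ for its $\ell_1$ norm. We use Hoeffding's inequality in the following form: a sum of $D$ independent $\pm1$ variables differs from its mean by at least $s$ with probability at most $2e^{-s^2/(2D)}$.

## 3 Balance Penalizing

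Let $L=[m]\times\mathbb F_2^h$ be a set of $k$ *labels*. The ground set $E$ consists of $N$ elements for each label $i$, which form the set $G_i$. Draw the following independently and uniformly.

- **Public data:** vectors $g_\tau\in\mathbb F_2^h$ and signs $\gamma_{j,\tau}\in\{\pm1\}$, for $j\in[m]$ and $\tau\in[D]$.
- **Hidden data:** shifts $z_j\in\mathbb F_2^h$ for $j\in[m]$, and a *planted element* $o_i\in G_i$ for each $i\in L$.

Label $i=(j,\zeta)$ has the sign vector $\sigma_i\in\{\pm1\}^D$ with $\sigma_i(\tau)=\gamma_{j,\tau}(-1)^{g_\tau\cdot\zeta}$. Every element inherits the vector of its label. For $\beta\in\mathbb F_2^h$, define the *block* and its *planted set* by
$$L_\beta=\{(j,z_j+\beta):j\in[m]\},\qquad O_\beta=\{o_i:i\in L_\beta\}.$$
The blocks partition $L$.

**Lemma 1.** *With probability at least $1/n$, both of the following hold:*

*(1a) $\sum_{i\in L_\beta}\sigma_i=0$ for every $\beta$.*

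*(1b) $|\langle\sigma_i,\sigma_{i'}\rangle|\le tD$ for all distinct labels $i,i'$.*

*Proof.* Let $\gamma'_{j,\tau}=\gamma_{j,\tau}(-1)^{g_\tau\cdot z_j}$. These signs are uniform, mutually independent, and independent of $(g,z)$. Coordinate $\tau$ of the vector of label $(j,z_j+\beta)$ is $\gamma'_{j,\tau}(-1)^{g_\tau\cdot\beta}$. So (1a) holds exactly when every column $(\gamma'_{j,\tau})_j$ sums to zero. This has probability
$$\Big(\tbinom m{m/2}2^{-m}\Big)^D\ge(m+1)^{-D}.$$

Condition on (1a). The columns are now independent uniform balanced sign vectors, and the $g_\tau$ remain uniform and independent of them. Take distinct labels $(j,z_j+\beta)$ and $(j',z_{j'}+\beta')$. The $D$ products of their coordinates are independent. Each has mean $0$ if $\beta\ne\beta'$, and mean $-1/(m-1)$ otherwise.

By (1) and Hoeffding's inequality, this pair violates (1b) with probability at most $2e^{-t^2D/8}=2e^{-4h}$. There are at most $m^24^h$ pairs, so (1b) has conditional probability at least $1/2$. Finally, $2(m+1)^D\le n$. ∎

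The **hard distribution** is the distribution above conditioned on (1a) and (1b). We assume these two properties from now on unless stated otherwise.

Let $R=m+1$. Give each element of $G_i$ the weight $w_i$, and set the budget, as follows:
$$w_i=R^D+\sum_{\tau=1}^D\frac{1+\sigma_i(\tau)}2R^{\tau-1},\qquad B=mR^D+\frac m2\sum_{\tau=1}^DR^{\tau-1}.$$
These are positive integers of at most $R^{D+1}\le n$.

**Lemma 2.** *A set $S$ has $w(S)=B$ if and only if $|S|=m$ and the vectors of its elements sum to zero. In particular, $w(O_\beta)=B$ for every $\beta$.*

*Proof.* We have $R^D\le w_i<(1+1/m)R^D$ and $mR^D\le B<(m+1)R^D$. So $w(S)=B$ forces $|S|=m$. Adding $m$ weights in base $R$ causes no carries. The total is therefore $B$ exactly when, in each coordinate, $m/2$ of the vectors have sign $+1$. ∎

For $v,v'\in\mathbb R^L$, define
$$Q(v,v')=\frac1{tD}\sum_{i\ne i'}\langle\sigma_i,\sigma_{i'}\rangle\,v_iv'_{i'}.$$
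For $v\ge0$, define
$$Z(v)=\sum_i\psi(v_i),\qquad\text{where}\quad\psi(s)=s-\frac{1-e^{-rs}}r,$$
$$P(v)=Q(v,v)-(X+1-|v|)\,Z(v).$$
The function $\psi$ is increasing and convex on $[0,\infty)$, with $0\le\psi(s)\le s$.

For a set $S$, let $v^S_i=|S\cap G_i|/m$. The **reference function** is
$$f_0(S)=\begin{cases}\min\big\{1-\delta,\ 1-e^{-|v^S|}\,(1-\eta P(v^S))\big\}&\text{if }|S|<Xm,\\ 1-\delta&\text{otherwise.}\end{cases}$$
It depends only on the public data. Let $\pi_\beta$ be the vector that equals $1/m$ on $L_\beta$ and $0$ elsewhere.

**Lemma 3.** *The following hold.*

*(3a) Boundedness: $|Q(v,v')|\le\|v\|\,\|v'\|$.*

*(3b) Cancellation: $Q(\pi_\beta,v)=-\theta\sum_{i\in L_\beta}v_i$.*

*(3c) Penalty: if $w(S)=B$, then $f_0(S)\le1-1/e-\eta\theta/3$.*

*Proof.* Part (3a) follows from (1b). For (3b), the sum defining $Q(\pi_\beta,v)$ would vanish by (1a) if the terms with $i=i'$ were included. Those terms add up to $\frac1{mt}\sum_{i\in L_\beta}v_i$.

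For (3c), let $v=v^S$. Lemma 2 gives $|v|=1$ and $\sum_iv_i\sigma_i=0$. Taking the squared Euclidean norm of this sum yields $Q(v,v)=-\frac1t\sum_iv_i^2$. Every nonzero $v_i$ is at least $1/m$, so $P(v)\le Q(v,v)\le-\theta$. Thus $f_0(S)\le1-(1+\eta\theta)/e$. ∎

**Intuition.** For $O_\beta$ to have value close to $1$, its elements must have total marginal value about $1-f_0(S)$ or more at every set $S$ that an algorithm can find. By (3b), the term $Q$ disturbs this only when $S$ uses labels of $L_\beta$. An algorithm can find at most about $C$ of these labels, but it can take many copies of each. The term $|v|Z(v)$ compensates for this, since it raises marginal values when labels repeat. The term $-(X+1)Z(v)$ preserves submodularity among copies of one label.

## 4 Block Planting

We now build a monotone submodular function $f$ that agrees with $f_0$ on the sets an algorithm is likely to query and is close to $1$ on every $O_\beta$.

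Fix a smooth nonincreasing function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let
$$\chi(y)=\chi_0(y/\delta),\qquad\xi(y)=\int_0^y\chi(s)\,ds.$$
Then $\xi(y)=y$ for $y\le\delta$, the function $\xi$ is constant on $[2\delta,\infty)$, and $\xi(y)\le\min\{y,2\delta\}$. For $y\in[0,1]$, let
$$\alpha(y)=\begin{cases}e^{-y}&\text{if }y\le3\delta,\\ e^{-3\delta}(1+3\delta-y)&\text{if }y\ge3\delta,\end{cases}\qquad\omega(y)=\frac{e^{-\xi(y)}}{\alpha(y)},\qquad\nu(y)=-\frac{\alpha'(y)}{\alpha(y)}.$$
Both $\alpha$ and $\omega$ are continuously differentiable. Also $0<\alpha(y)\le e^{-y}$ and $\nu(y)\ge1$.

We use variables $p_i$ for unplanted elements and $q_i$ for planted elements, on the domain
$$\mathcal K=\{(p,q)\in\mathbb R_{\ge0}^L\times[0,1/m]^L:\ |p|+|q|\le X+1\}.$$
A set $S$ corresponds to $q_i^S=\mathbf 1[o_i\in S]/m$ and $p^S=v^S-q^S$.

Let $p_\beta,q_\beta$ be the restrictions of $p,q$ to $L_\beta$, padded with zeros. Write $x_\beta=|p_\beta|$ and $y_\beta=|q_\beta|\in[0,1]$. Let $\psi_1(s)=m\big(\psi(s+1/m)-\psi(s)\big)$. For each block, define
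$$\begin{aligned}
d_\beta&=\omega(y_\beta)\,(q_\beta-y_\beta\pi_\beta),\\
\rho_\beta&=-\xi\big(2\theta x_\beta-Z(p_\beta)\big)-Z(p_\beta),\\
Z_\beta&=Z(p_\beta)+\omega(y_\beta)\sum_{i\in L_\beta}q_i\psi_1(p_i).
\end{aligned}$$
Combine the blocks by setting
$$A=\prod_\beta e^{-x_\beta}\alpha(y_\beta),\qquad V=p+\sum_\beta d_\beta,\qquad M=\sum_\beta\big(x_\beta+\xi(y_\beta)\big),\qquad\hat Z=\sum_\beta Z_\beta,$$
$$\hat P=Q(V,V)+\sum_\beta\Big[\chi(y_\beta)Q(q_\beta,q_\beta)-Q(d_\beta,d_\beta)+\xi(y_\beta)\rho_\beta\Big]-(X+1-M)\hat Z.$$
Finally, let $H=A(1-\eta\hat P)$ and
$$f(S)=\begin{cases}\min\{1-\delta,\ 1-H(p^S,q^S)\}&\text{if }|S|<Xm,\\ 1-\delta&\text{otherwise.}\end{cases}$$

These formulas are designed so that $H$ matches the reference function when each $y_\beta$ is small, and is affine in $q_\beta$ once $y_\beta>3\delta$.

### 4.1 Planting Properties

Call a set $S$ *typical* if $|S|\ge Xm$, or if $S$ contains at most $r$ planted elements and uses at most $C$ distinct labels from each block. We need three properties of $f$.

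**Lemma 4 (Agreement).** *If $S$ is typical, then $f(S)=f_0(S)$.*

**Lemma 5 (Submodularity).** *The function $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f\le1$.*

**Lemma 6 (Planted Value).** *For every $\beta$, we have $f(O_\beta)\ge1-4\delta$.*

*Proof of Lemma 4.* Assume $|S|<Xm$, and drop the superscript $S$. Every $y_\beta$ is at most $r/m=\delta$. Hence $\omega(y_\beta)=\chi(y_\beta)=1$ and $\xi(y_\beta)=y_\beta$, which gives $A=e^{-|v|}$ and $M=|v|$. Since each $q_i$ is $0$ or $1/m$, we also have $\hat Z=Z(v)$.

For $0\le s\le1/r$, Taylor expansion gives $\psi(s)\ge rs^2/3$. By convexity, $\psi(s)\ge s/3$ for $s\ge1/r$. So $2\theta s-\psi(s)\le3\theta^2/r$ for all $s\ge0$. The vector $p_\beta$ has at most $C$ nonzero coordinates, and therefore (1) gives $2\theta x_\beta-Z(p_\beta)\le\delta$. It follows that $\rho_\beta=-2\theta x_\beta$.

Now $V=v-\sum_\beta y_\beta\pi_\beta$. By (3b),
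$$Q(V,V)=Q(v,v)+\theta\sum_\beta(2x_\beta y_\beta+y_\beta^2),\qquad Q(d_\beta,d_\beta)=Q(q_\beta,q_\beta)+\theta y_\beta^2.$$
Substituting these identities gives $\hat P=P(v)$. ∎

The other two lemmas rest on derivative estimates. For a variable $a$, let $\lambda_a=1$ if $a$ is a $p$-variable, and let $\lambda_a=\nu(y_\beta)$ if $a$ is a $q$-variable of block $\beta$. A pair of variables $(a,b)$, possibly equal, is *flat* at a point if both are $q$-variables of one block $\beta$ and $y_\beta\ge3\delta$ there. The following lemma is proved in Appendix A.

**Lemma 7.** *At every point of $\mathcal K$:*

*(7a) $|\hat P|=O(X^2)$.*

*(7b) $|\partial_a\hat P|=O(X^2)\lambda_a$ for every variable $a$.*

*(7c) $\partial_a\partial_b\hat P\le O(X^2)\lambda_a\lambda_b$ for every pair $(a,b)$ that is not flat.*

*Proof of Lemma 5.* We have $\partial_aA=-\lambda_aA$ and $\eta X^2=1/X$. By Lemma 7,
$$\partial_aH=-A\big[\lambda_a(1-\eta\hat P)+\eta\,\partial_a\hat P\big]\le-A\lambda_a\big(1-O(1/X)\big)\le0.$$
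If $(a,b)$ is not flat, then $\partial_a\partial_bA=\lambda_a\lambda_bA$. In that case,
$$\begin{aligned}\partial_a\partial_bH&=A\big[\lambda_a\lambda_b(1-\eta\hat P)+\eta(\lambda_a\partial_b\hat P+\lambda_b\partial_a\hat P)-\eta\,\partial_a\partial_b\hat P\big]\\&\ge A\lambda_a\lambda_b\big(1-O(1/X)\big)\ge0.\end{aligned}$$

For flat pairs, vary only $q_\beta$ within the region $y_\beta>3\delta$. There $\chi(y_\beta)=0$, and both $\xi(y_\beta)$ and $M$ are constant. The expression $Q(V,V)-Q(d_\beta,d_\beta)$ is affine in $d_\beta$. So $\hat P$ is a constant plus $\omega(y_\beta)$ times a linear function of $q_\beta$. In this region $\alpha$ is affine and $\alpha\omega$ is constant. Hence $H$ is affine in $q_\beta$, and $\partial_a\partial_bH=0$.

Along a line in direction $b$, the continuous function $\partial_aH$ thus has a nonnegative derivative except at no more than one point, where $y_\beta=3\delta$. So $\partial_aH$ is nonpositive and nondecreasing in every variable. Adding an element to $S$ increases one variable by $1/m$. By integration, $S\mapsto1-H(p^S,q^S)$ is monotone and submodular on sets of size at most $Xm+1$. Taking the minimum with $1-\delta$ preserves both properties.

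If $|S|\in\{Xm,Xm+1\}$, then (7a) and (1) give $H\le2A\le2e^{-X}\le\delta$. The first formula for $f$ is therefore valid for these sizes too. Consequently, for distinct $e_1,e_2\notin S$, the inequalities
$$f(S+e_1)\ge f(S),\qquad f(S+e_1)+f(S+e_2)\ge f(S)+f(S+e_1+e_2)$$
hold whenever $|S|<Xm$. For $|S|\ge Xm$, all their terms equal $1-\delta$. Finally, $H(0,0)=1$ gives $f(\emptyset)=0$. ∎

*Proof of Lemma 6.* At $S=O_\beta$ we have $A=\alpha(1)\le3\delta$. By (7a), $H\le3\delta(1+O(1/X))\le4\delta$. ∎

### 4.2 Lower Bounds for Two Knapsacks and Lotteries

Both theorems follow from one statement about sets that spend the budget exactly.

**Lemma 8.** *Draw $f$ from the hard distribution. Suppose an algorithm receives the public data, makes at most $n^c$ queries to $f$, and outputs $S$. Then*
$$\Pr\big[w(S)=B\ \text{ and }\ f(S)>1-1/e-\eta\theta/3\big]\le\delta.$$

*Proof.* First consider the distribution before conditioning. Fix a set $T$ with $|T|<Xm$. Any $r$ given elements are all planted with probability at most $N^{-r}$. Any $C+1$ given distinct labels lie in a common block with probability at most $2^{-hC}$. Indeed, their first components must be distinct, and one of the corresponding shifts then determines the other $C$. By (2),
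$$\Pr[T\text{ is not typical}]\le K_c\,n^{-2c},\qquad\text{where }K_c=(Xm)^r+(Xm)^{C+1}.$$

Run the algorithm with $f_0$ as its oracle. The formula for $f_0$ is defined for all public data. If this run would exceed $n^c$ queries or fail to halt, end it with output $\emptyset$. Its queries and output depend only on the public data and the algorithm's random bits, so they are independent of the hidden data. The probability that one of these sets is not typical is at most $(n^c+1)K_cn^{-2c}$.

By Lemma 1, conditioning on (1a) and (1b) increases this probability by a factor of at most $n$. Since $K_c$ does not depend on $h$, the result is at most $\delta$ for large $h$.

If all these sets are typical, Lemma 4 shows that the run with oracle $f$ is identical and that $f(S)=f_0(S)$. The claim follows from (3c). ∎

*Proof of Theorem 1.* Take $E$ as the only group, with interval $(m-1,m]$. Use the knapsack $(w,B)$ together with
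$$w'_e=2R^D-w_e,\qquad B'=2mR^D-B.$$
These are also positive integers of at most $n$. For $|S|=m$, the constraint $w'(S)\le B'$ is equivalent to $w(S)\ge B$. By Lemma 2, the feasible sets are exactly those with $w(S)=B$. Lemma 6 gives $\mathrm{OPT}\ge1-4\delta$.

Suppose an algorithm with at most $n^c$ queries has ratio $1-1/e-\epsilon$. Averaging over the hard distribution and applying Lemma 8, we get
$$1-\frac1e-\epsilon-4\delta\le\mathbb Ef(S)\le1-\frac1e-\frac{\eta\theta}3+\delta.$$
For large $c$, this implies
$$\epsilon\ge\frac{\eta\theta}3-6\delta>\frac{\eta\theta}4=\frac1{4c^2X^{18}}>\frac1{c^2\ln^{19}c}.\tag{3}$$
The argument applies to every sufficiently large $h$, and hence to infinitely many $n$. ∎

*Proof of Theorem 2.* Use the knapsack $(w,B)$ and the groups $G_i$ for $i\in L$, with
$$l_i=(1-\delta/B)\,2^{-h},\qquad u_i=1.$$
A uniformly random planted set has weight $B$ and contains $2^{-h}$ elements of each group in expectation. It is a fair lottery, so $\mathrm{OPT}\ge1-4\delta$ by Lemma 6.

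The blocks partition the labels, so $\sum_iw_i=2^hB$. Every fair lottery therefore satisfies
$$\mathbb E\,w(S)=\sum_iw_i\,\mathbb E|S\cap G_i|>B-\delta.$$
Since $B-w(S)$ is always a nonnegative integer, $\Pr[w(S)\ne B]<\delta$. By Lemma 8, an algorithm with at most $n^c$ queries and ratio $1-1/e-\epsilon$ satisfies
$$1-\frac1e-\epsilon-4\delta\le\mathbb Ef(S)\le1-\frac1e-\frac{\eta\theta}3+2\delta.$$
This again gives (3). ∎

### 4.3 Further Discussion

The strictly fair algorithm of [8] succeeds with constant probability. Lemma 8 also covers guarantees of this kind. The bound in its proof tends to zero as $h$ grows. So, on the hard distribution, the probability of returning a feasible set that meets the ratio of Theorem 1 tends to zero as well.

The construction also applies to overlapping groups with no knapsack. For each $\tau\in[D]$, form one group from the elements with sign $+1$ in coordinate $\tau$ and another from those with sign $-1$. Require exactly $m/2$ elements from each. By Lemma 2, the feasible sets are the same as in Theorem 1. Its bound therefore holds for exact quotas on $2D=O(\log n)$ overlapping groups.

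## 5 Conclusion

Adding a second knapsack to FKSM, or competing with the best fair lottery under fractional bounds, makes $1-1/e$ unattainable with polynomially many queries, even for small weights. Approaching it within $\epsilon$ forces the query exponent to grow almost as fast as $\epsilon^{-1/2}$ or faster.

We do not prove a matching upper bound. The main remaining question is whether, for small weights, these problems admit ratio $1-1/e-\epsilon$ in polynomial time for every fixed $\epsilon$, or whether there is a gap independent of the query exponent.

## Appendix A: Missing Proofs in Section 4

### A.1 Proof of Lemma 7

All second derivatives below are for pairs that are not flat. In particular, whenever we differentiate twice in $q$-variables of one block, that block has $y_\beta<3\delta$. When discussing one block, we write $x,y$ for $x_\beta,y_\beta$.

The definitions give
$$1\le\nu\le\frac1{3\delta},\qquad\nu(1-y)\le1,\qquad\omega\le2\nu,\qquad\omega\delta\le1,\qquad0\le\omega'=(\nu-\chi)\omega\le\nu\omega.$$
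We also have $-O(1/\delta)\le\xi''=\chi'\le0$ and $|\chi''|=O(1/\delta^2)$. For $y<3\delta$, we have $\nu=1$ and
$$0\le\omega''=\big((1-\chi)^2-\chi'\big)\omega=O(1/\delta).$$

We treat the terms of $\hat P$ in turn. Two contributions to the second derivative are set aside and combined at the end.

**The terms $Q(V,V)$ and $\sum_\beta Q(d_\beta,d_\beta)$.** Write $q_\beta-y\pi_\beta=(1-y)q_\beta-y(\pi_\beta-q_\beta)$. Since $0\le q_\beta\le\pi_\beta$, this vector has norm at most $2y(1-y)$. Thus $\|d_\beta\|\le4y$ and $\|V\|\le4(X+1)$.

Let $\mathbf 1_i$ be the unit vector of a label $i\in L_\beta$. Then
$$\partial_{q_i}d_\beta=\omega\,(\mathbf 1_i-\pi_\beta)+\omega'\,(q_\beta-y\pi_\beta)$$
has norm at most $2\omega+\nu\|d_\beta\|\le8\nu$. For $i,i'\in L_\beta$ and $y<3\delta$,
$$\partial_{q_i}\partial_{q_{i'}}d_\beta=\omega'\,(\mathbf 1_i+\mathbf 1_{i'}-2\pi_\beta)+\omega''\,(q_\beta-y\pi_\beta)$$
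has norm $O(1)$. Hence $\|\partial_aV\|\le8\lambda_a$ and $\|\partial_a\partial_bV\|=O(1)$, and the same bounds hold for each $d_\beta$. Each variable affects at most one $d_\beta$. By (3a) and the product rule, both terms have value $O(X^2)$, first derivatives $O(X)\lambda_a$, and second derivatives $O(X)\lambda_a\lambda_b$, all in absolute value.

**The terms $\chi(y)Q(q_\beta,q_\beta)$.** By (3a), $Q(q_\beta,q_\beta)$ has absolute value at most $y^2$, first derivatives $O(y)$, and second derivatives $O(1)$. The factor $\chi(y)$ vanishes for $y\ge2\delta$. So the product has first and second derivatives $O(1)$. The sum of these terms over all blocks is $O(X)$ in absolute value.

**The terms $\xi(y)\rho_\beta$.** Let $s=2\theta x-Z(p_\beta)$ and $\varphi(s)=s-\xi(s)$, so that $\rho_\beta=-2\theta x+\varphi(s)$. Since $0\le\varphi(s)\le\max\{s,0\}\le2\theta x$, we have $|\rho_\beta|\le2\theta x$.

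For $p$-variables $a,b$, we have $|\partial_as|\le1$ and $\partial_a\partial_bs\le0$. Also $0\le\varphi'\le1$ and $0\le\varphi''=O(1/\delta)$. Therefore $|\partial_a\rho_\beta|=O(1)$ and
$$\partial_a\partial_b\rho_\beta=\varphi''(s)\,\partial_as\,\partial_bs+\varphi'(s)\,\partial_a\partial_bs\le O(1/\delta).$$
Recall that $0\le\xi(y)\le2\delta$ and $0\le\xi'\le1$. So $\sum_\beta\xi(y_\beta)\rho_\beta$ and its first derivatives are $O(X)$ in absolute value. Its second derivatives are at most $O(1)$, except for two $q$-variables of one block $\beta$. In that case the second derivative is
$$\xi''(y_\beta)\,\rho_\beta.\tag{4}$$

**The term $-(X+1-M)\hat Z$.** We have $\psi_1(s)=1-\mu e^{-rs}$, where $\mu=(1-e^{-\delta})/\delta\in[1-\delta,1]$. So $0\le\psi_1(s)\le\min\{1,\delta+rs\}$. Since $q_i\le1/m$ and $r/m=\delta$,
$$0\le\sum_{i\in L_\beta}q_i\psi_1(p_i)\le\delta(x+y).$$
Consequently $0\le Z(p_\beta)\le Z_\beta\le2(x+y)$, and $\hat Z=O(X)$.

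For $i\in L_\beta$,
$$\partial_{p_i}\hat Z=1-e^{-rp_i}(1-\mu r\,\omega q_i).$$
Here $0\le\mu r\,\omega q_i\le\omega\delta\le1$, and $\omega$ is nondecreasing. So this derivative lies in $[0,1]$ and is nondecreasing in every variable. Next,
$$\partial_{q_i}\hat Z=\omega\,\psi_1(p_i)+\omega'\sum_{i'\in L_\beta}q_{i'}\psi_1(p_{i'})$$
lies between $0$ and $2\nu+\nu(x+y)=O(X)\nu$. For $y<3\delta$, its derivatives in $q_\beta$ are nonnegative because $\omega',\omega''\ge0$. Thus $\partial_a\partial_b\hat Z\ge0$ for all pairs under consideration.

We also have $0\le M\le X+1$ and $0\le\partial_aM\le1$. The term $-(X+1-M)\hat Z$ therefore has value $O(X^2)$ and first derivatives $O(X^2)\lambda_a$, in absolute value. Its second derivative is
$$\partial_aM\,\partial_b\hat Z+\partial_bM\,\partial_a\hat Z-(X+1-M)\,\partial_a\partial_b\hat Z+\hat Z\,\partial_a\partial_bM.$$
The first two summands are $O(X)\lambda_a\lambda_b$, and the third is nonpositive. The last is zero unless $a,b$ are $q$-variables of one block $\beta$, in which case it equals
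$$\xi''(y_\beta)\,\hat Z.\tag{5}$$

**Combining (4) and (5).** By the definition of $\rho_\beta$,
$$\rho_\beta+\hat Z\ge\rho_\beta+Z(p_\beta)=-\xi\big(2\theta x_\beta-Z(p_\beta)\big)\ge-2\delta.$$
Since $-O(1/\delta)\le\xi''\le0$, the sum of (4) and (5) is at most $O(1)$. Adding the bounds for all terms, and using $\lambda_a,\lambda_b\ge1$, proves (7a), (7b) and (7c). ∎
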